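# Sharp Thresholds for Graph Matching with Community Degree Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study seedless matching of two graphs sampled, with edge retention probability $s$, from a Stochastic Block Model with $K$ equally sized communities whose labels are known. Let the edge probabilities be $a\log n/n$ inside communities and $b\log n/n$ across them, with $a\ge b>0$ and $s$ fixed. For $K=n^\alpha$, Singhal, Cullina and Kiyavash showed that community degree vectors give a perfect matching when $bs(1-\sqrt{1-s^2})>1-\alpha/2$.

We determine the sharp threshold for these vectors at every growth rate of $K$. For $K=n^\alpha$ it is $bs^2=1-\alpha/2$. A greedy algorithm attains it in expected time $n(\log n)^{O(1)}$, and access to the full graphs does not lower it. For $K\sim\kappa\log n$ the threshold is an explicit curve strictly above the information theoretic limit. For $K=o(\log n)$ degree vectors always fail.

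We then show that iterating a test on the degree vectors removes this obstruction. Whenever $K\to\infty$, the resulting polynomial time algorithm has error probability within a factor $1+o(1)$ of the optimum. This remains true for vanishing $s$ if $Ks^2/\log(2/s)\to\infty$, provided the edge probabilities are polynomially small and the total and inter-community mean degrees of the intersection graph are $\Theta(\log n)$.

## 1 Introduction

In a deanonymization attack, an anonymized network $G_2$ is aligned with a correlated network $G_1$ whose users are known. The attacker may also know the community of every user. A single label reveals little about a user, but the labels of the user's neighbors can serve as a fingerprint.

Singhal, Cullina and Kiyavash [1] made this precise with the *community degree vector*, which records how many neighbors a vertex has in each of the other communities. They considered $K=n^\alpha$ equally sized communities, edge probabilities $a\log n/n$ and $b\log n/n$, and a fixed sampling parameter $s$. Their Theorem 1 states that a nearest neighbor rule on these vectors matches every vertex with high probability if

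$$b>\frac{2-\alpha}{2s(1-\sqrt{1-s^2})}.\tag{1}$$

This leaves open the true threshold for degree vectors and the number of communities they need. It also leaves open how close an efficient attacker can come to an unrestricted one.

**Contributions.** First, we replace (1) by a sharp threshold in the same model, for every growth rate of $K$ (Theorems 1 and 2). In the table, success and failure occur with probability tending to one, and failure applies to every rule based on the degree vectors. The function $I$ is defined in (5).

| Number of communities | Degree vectors succeed if | Degree vectors fail if |
|---|---|---|
| $K/\log n\to\infty$, $\ \log K/\log n\to\alpha\in[0,1]$ | $bs^2>1-\alpha/2$ | $bs^2<1-\alpha/2$ |
| $K/\log n\to\kappa\in(0,\infty)$ | $\kappa I(b/\kappa,s)>2$ | $\kappa I(b/\kappa,s)<2$ |
| $K/\log n\to0$ | never | always |

The first row improves (1) by the factor $(1+\sqrt{1-s^2})/s$, which is unbounded as $s\to0$. For $\alpha=s=1/2$, the required value of $b$ drops from about $11.2$ to $3$. In this row our algorithm takes expected time $n^{1+o(1)}$, and the threshold is also the information theoretic one. In the other two rows, degree vectors fall strictly short of the information theoretic threshold.

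Second, we show that this loss can be avoided in polynomial time as soon as $K\to\infty$, however slowly (Theorem 3). We amplify a weak test on the degree vectors until it produces reliable seeds, and then percolate. The error probability is at most $1+o(1)$ times that of the best attacker, both in the critical window and when that error is polynomially small. Under the sparsity and degree conditions (6), the result also covers vanishing $s$ with $Ks^2/\log(2/s)\to\infty$. For $K=n^\alpha$ this allows $s=n^{-\alpha/2}\log n$.

Section 2 reviews related work. Section 3 gives the model and a benchmark for all attackers. Section 4 presents the algorithms and their analysis, and Section 5 concludes.

## 2 Literature Review

For sparse correlated Erdős–Rényi graphs, exact matching becomes possible when the mean degree of the intersection graph passes $\log n$ [4, 5]. Rácz and Sridhar [6] and Yang and Chung [7] proved analogous results for block models. Known labels were studied by Onaran et al. [20] and by Cullina et al. [2]. The latter derived converses from isolated vertices and also considered growing $K$. Our Lemma 1 is a version of their argument, included as a benchmark. Other side information is known to lower the threshold, such as Gaussian attributes [8] or an almost complete seed set. For the latter, Fraiman and Nisenzon [9] analyze greedy matching by overlap scores.

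Efficient seedless algorithms for sparse graphs have needed strong correlation. Mao, Rudelson and Tikhomirov [10] require $s$ close to one. Mao, Wu, Xu and Yu [11] require $s^2$ to exceed Otter's constant, about $0.338$. So do Chai and Rácz [12] for two communities, and Cheng, Wang and Ying [13], who match almost all vertices in time $n^{2+o(1)}$. Ding and Li [14] allow any constant correlation when the degrees grow polynomially. Wang, Wang and Wang [16] allow vanishing correlation when users have edges to publicly identified attribute vertices.

The closest algorithmic work after [1] is by Yang, Shin and Chung [15], who build signatures from the signs of centered community degrees. They assume $s$ close to one and, for communities of size $m$, an internal degree of at least $(\log m)^{1.1}$. This excludes the model of [1].

We borrow three techniques.

- The function $I$ is the cycle mutual information of Cullina, Mittal and Kiyavash [3]. The cycle bound and the second moment argument in Lemma 3 are theirs. Degree vectors from different communities are dependent, so our converse needs a further reduction.
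- Local tree tests for graph matching were developed by Ganassali, Massoulié and Lelarge [17]. Amplifying a test through the moments of a centered count of pairs of children follows an idea of Ganassali, Massoulié and Semerjian [18]. Here the labels supply both the initial test and the centering.
- Our last stage is the percolation algorithm of Yartseva and Grossglauser [19], run with two thresholds in succession. A different two-threshold variant appears in [1].

## 3 The Graph Matching Problem

### 3.1 Correlated Stochastic Block Models

There are $K$ communities $C_1,\dots,C_K$, each of size $m=n/K\ge2$, and $\mathcal C(v)$ denotes the label of $v$. A parent graph contains each pair $uv$ independently with probability $p_{uv}$. This equals $p$ inside a community and $q$ across communities, where $0<q\le p<1$. The graphs $G_1$ and $G_2$ each retain every parent edge independently with probability $s\in(0,1]$.

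The vertices of $G_2$ are renamed by a uniformly random label-preserving bijection $\pi_0$, and we write $i'=\pi_0(i)$. In proofs we identify $i'$ with $i$ when referring to edges. Let $H=G_1\cap G_2$ be the intersection graph, and put

$$\lambda=s^2\big((m-1)p+(n-m)q\big),\qquad \Lambda=n(m-1)e^{-2\lambda}.\tag{2}$$

Thus $\lambda$ is the mean degree of $H$. The *logarithmic regime* is the setting $p=a\log n/n$ and $q=b\log n/n$, with $a\ge b>0$ and $s$ fixed. Logarithms are natural, and asymptotic inequalities are asserted for large $n$.

### 3.2 Modeling the Attacker

The attacker knows the parameters, both graphs and all labels, but has no seeds. Its error probability $P_e$ is the probability that its output differs from $\pi_0$. Let $P_e^*$ be the minimum of $P_e$ over all attackers, with no limit on computation. An algorithm is *asymptotically optimal* if $P_e\le(1+o(1))P_e^*$.

Let $d_v(k)$ be the number of neighbors of $v$ in community $k$, in the graph containing $v$. As in [1], the community degree vector of $v$ is $(d_v(k))_{k\ne\mathcal C(v)}$. A *degree vector attacker* sees only the labels and vectors of the $2n$ vertices, and may process them jointly in any way.

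### 3.3 A Benchmark for All Attackers

Let $n_k$ be the number of isolated vertices of $H$ in $C_k$, and set

$$M=\prod_k n_k!,\qquad \varphi=1-\mathbb E[1/M].$$

Call a partial matching *saturated* if it is correct and, in every community with at least two unmatched vertices, all unmatched vertices are isolated in $H$. *Random completion* pairs the unmatched vertices uniformly at random within each community.

**Lemma 1.** *Suppose that $(1+\lambda)p\to0$.*

*(a) $P_e^*\ge\varphi$.*

*(b) $\varphi=\Theta(\min(1,\Lambda))$, and $\varphi\to1$ if $\Lambda\to\infty$.*

*(c) If an algorithm finds a saturated matching with probability at least $1-\eta$ and then applies random completion, then $P_e\le\varphi+\eta$. If $\eta=o(\Lambda)$, the algorithm is asymptotically optimal.*

*Proof.* (a) For a label-preserving bijection $\pi$, let $H_\pi$ consist of the edges of $G_1$ that $\pi$ maps to edges of $G_2$. Define $M(\pi)$ from $H_\pi$ as above. The joint law of the two indicators of a pair $uv$ satisfies

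$$P_{11}P_{00}-P_{10}P_{01}=s^2p_{uv}(1-p_{uv})\ge0.$$

Hence the posterior probability $f(\pi)$ is a nondecreasing function of the numbers of intra-community and inter-community edges of $H_\pi$.

Let $\tau$ be one of the $M(\pi)$ label-preserving permutations of the isolated vertices of $H_\pi$. Then $H_{\pi\tau}\supseteq H_\pi$, so $f(\pi\tau)\ge f(\pi)$ and $M(\pi\tau)\le M(\pi)$. Therefore

$$f(\pi)\le\sum_\tau\frac{f(\pi\tau)}{M(\pi\tau)}\le\mathbb E[1/M\mid\text{observations}].$$

Maximize over $\pi$ and take expectations.

(b) Any $k\le4$ given vertices are all isolated with probability $(1+o(1))e^{-k\lambda}$. Let $Z$ count unordered pairs of isolated vertices with the same label. Since $(m-2)e^{-\lambda}\le\sqrt\Lambda$,

$$\mathbb EZ=(1+o(1))\Lambda/2,\qquad \mathbb EZ^2\le\mathbb EZ+(1+o(1))\big(\Lambda^{3/2}+(\mathbb EZ)^2\big).$$

The first and second moment inequalities give $P(Z\ge1)=\Theta(\min(1,\Lambda))$. Moreover, $\frac12P(Z\ge1)\le\varphi\le P(Z\ge1)$. If $\Lambda\to\infty$, Chebyshev's inequality gives $M\ge Z\to\infty$ in probability.

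(c) Random completion of a saturated matching succeeds with conditional probability at least $1/M$, which gives the bound. For the last claim, pass to subsequences. If $\Lambda$ is bounded, then $\eta=o(\varphi)$. If $\Lambda\to\infty$, then $P_e^*\to1$. ∎

## 4 Graph Matching Algorithms with Community Labels

Sections 4.1 and 4.2 treat degree vector attackers in the logarithmic regime. Sections 4.3 and 4.4 develop the algorithm for slowly growing $K$ and weak correlation.

### 4.1 The Greedy Algorithm

Assume $K/\log n\to\infty$. Then $\theta:=mq=b\log n/K\to0$ and $\lambda=(K-1)\theta s^2+o(1)$. For vertices $i$ and $j'$ with the same label, define the overlap

$$S_{ij'}=\big|\{k\ne\mathcal C(i):d_i(k)>0,\ d_{j'}(k)>0\}\big|.$$

The rule in [1] treats each vertex separately. We instead match pairs with large overlap first and remove them. A wrong pair $(i,j')$ must then compete with both $(i,i')$ and $(j,j')$. Truncating the overlap at $h=\lceil6\lambda/\log(1/\theta)\rceil$ makes the search fast.

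> **Algorithm 1: Greedy Algorithm**
>
> 1. For $t=h,h-1,\dots,1$: while two unmatched vertices $i,j'$ have the same label and $S_{ij'}\ge t$, match one such pair.
> 2. Apply random completion.

We first bound the probability that a wrong pair ties or beats both correct pairs. Put $\zeta=K\theta^{4/3}$.

**Lemma 2.** *For distinct $i,j$ in the same community,*

$$P\big(S_{ij'}\ge\max(1,S_{ii'},S_{jj'})\big)\le(1+o(1))e^{-2\lambda}(e^{6\zeta}-1),\tag{3}$$

$$P(S_{ij'}\ge h)\le e^{-3\lambda}.\tag{4}$$

*Proof.* For $k\ne\mathcal C(i)$, let $J_{ik}$ indicate that $i$ has an $H$-neighbor in $C_k$. Let $B_k$ indicate that community $k$ contributes to $S_{ij'}$. The triples $(J_{ik},J_{jk},B_k)$ are independent over $k$, and $J_{ik}$ is independent of $J_{jk}$. Also,

$$S_{ii'}\ge\sum_kJ_{ik},\qquad P(J_{ik}=1)\ge\theta s^2-\theta^2,\qquad P(B_k=1)\le\theta^2.$$

Set $x=\theta^{1/3}$. On the event in (3), some $B_k$ equals one and $\prod_kx^{J_{ik}+J_{jk}-2B_k}\ge1$. Its probability is thus at most $(g_0+g_1)^{K-1}-g_0^{K-1}$, where

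$$g_0=\mathbb E[x^{J_{ik}+J_{jk}};B_k=0]\le e^{-2(1-x)(\theta s^2-\theta^2)}\le g:=e^{-2\theta s^2+4\theta^{4/3}},$$

$$g_1=\mathbb E[x^{J_{ik}+J_{jk}-2};B_k=1]\le\theta^{4/3}.$$

The bound increases in both $g_0$ and $g_1$, and $g\ge1/2$. So it is at most

$$g^{K-1}(e^{2\zeta}-1)\le(1+o(1))e^{-2\lambda+4\zeta}(e^{2\zeta}-1),$$

which gives (3).

For (4), note that $eK\theta^2/h=O(\theta\log(1/\theta))\le\sqrt\theta$. Hence $P(S_{ij'}\ge h)\le(eK\theta^2/h)^h\le\theta^{h/2}\le e^{-3\lambda}$. ∎

**Theorem 1.** *Consider the logarithmic regime with $K/\log n\to\infty$ and $\log K/\log n\to\alpha\in[0,1]$.*

*(a) Algorithm 1 has $P_e\le n^{2-\alpha-2bs^2+o(1)}$. In particular, it matches the graphs perfectly with high probability if $bs^2>1-\alpha/2$.*

*(b) If $bs^2<1-\alpha/2$, every attacker fails with probability tending to one.*

*(c) If $K/\log^4n\to\infty$, Algorithm 1 is asymptotically optimal.*

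*(d) Algorithm 1 can be run in expected time $n^{1+o(1)}$, and in expected time $n(\log n)^{O(1)}$ if $\alpha>0$.*

*Proof.* Suppose the first wrong match is $(i,j')$, made in round $t$. If $t=h$, the event in (4) occurs. If $t<h$, then $i,i',j,j'$ were all unmatched after round $t+1$. Hence $S_{ii'},S_{jj'}\le t\le S_{ij'}$, and the event in (3) occurs.

If no wrong match is made, every unmatched vertex $i$ has $S_{ii'}=0$, and so has no inter-community edge in $H$. The matching can then fail to be saturated only if two such vertices share a community and one of them has an intra-community edge in $H$. This has probability at most

$$n(m-1)\,e^{-2(K-1)\theta s^2}\,mp=o(\Lambda).$$

A union bound over the $n(m-1)$ ordered pairs shows that Lemma 1(c) applies with

$$\eta=(1+o(1))(e^{6\zeta}-1)\Lambda+o(\Lambda).$$

Now $\Lambda=n^{2-\alpha-2bs^2+o(1)}$ and $\zeta=b\theta^{1/3}\log n=o(\log n)$. Lemma 1 therefore gives (a) and (b). Since $\zeta^3=b^4\log^4n/K$, it also gives (c).

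For (d), in round $t$ let each unmatched vertex $v$ produce one key for every $t$-subset of the support of its vector. The key consists of that subset and $\mathcal C(v)$. Sort the keys. For each key, pair its unmatched holders from the two graphs until one side runs out. This implements round $t$.

Since $h=o(\log n)$, the expected number of keys per vertex is at most

$$\frac{(b\log n)^t}{t!}\le\Big(\frac{eb\log n}{h}\Big)^h=n^{o(1)}.$$

If $\alpha>0$, then $h=O(1)$ and this number is polylogarithmic. Sorting and the $h$ rounds cost a further polylogarithmic factor. ∎

### 4.2 Degree Vectors with Few Communities

When $K$ has order $\log n$, a vertex has neighbors in a constant fraction of the communities, and the values of its degrees matter. Let $U,V,W$ be independent Poisson variables with means $\theta s(1-s)$, $\theta s(1-s)$ and $\theta s^2$. Let $P_\theta$ be the law of $(U+W,V+W)$, and define

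$$I(\theta,s)=-\log\sum_{x,y,\tilde x,\tilde y\ge0}\sqrt{P_\theta(x,y)\,P_\theta(\tilde x,\tilde y)\,P_\theta(x,\tilde y)\,P_\theta(\tilde x,y)}.\tag{5}$$

Equivalently, $e^{-I}=\operatorname{tr}z^4$ for the symmetric Hilbert–Schmidt matrix $z(x,y)=\sqrt{P_\theta(x,y)}$.

A single community poses a database alignment problem in the sense of [3]. We need a converse in which the success probability is extremely small, so we give the proof.

**Lemma 3.** *Let $K/\log n\to\kappa\in(0,\infty)$ and $I=I(b/\kappa,s)$. Let $Q_n$ be symmetric laws on pairs of nonnegative integers that converge to $P_{b/\kappa}$ in total variation. Draw $m$ independent pairs of vectors $(X_i,Y_i)$, each with $K-1$ independent coordinates of law $Q_n$, and shuffle the $Y_i$ uniformly.*

*(a) If $\kappa I>2$, maximum likelihood recovers the shuffle except with probability at most $n^{2-\kappa I+o(1)}$.*

*(b) If $\kappa I<2$, there is $c>0$ such that every estimator succeeds with probability at most $\exp(-n^c)$.*

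*Proof.* Let $z_n=\sqrt{Q_n}$ entrywise and $\tau_n=\operatorname{tr}z_n^4$. We have $\|z_n-z\|_{\rm HS}^2\le\|Q_n-P_{b/\kappa}\|_1\to0$. Hence $\tau_n\to e^{-I}$ and $\tau_n^{K-1}=n^{-\kappa I+o(1)}$. Considering eigenvalues gives $\operatorname{tr}z_n^{2t}\le\tau_n^{t/2}$ for $t\ge2$.

(a) An error requires a cyclic reassignment of some $t\ge2$ rows whose likelihood ratio against the truth is at least one. The square root of this ratio has expectation $(\operatorname{tr}z_n^{2t})^{K-1}$. By Markov's inequality, the error probability is at most

$$\sum_{t\ge2}\big(m\,\tau_n^{(K-1)/2}\big)^t=n^{2-\kappa I+o(1)}.$$

(b) Choose $\gamma>0$ with $\xi:=2(1-\gamma)-\kappa I>0$. First consider only $N=\lfloor n^{1-\gamma}\rfloor$ rows. Let $E_{ij}$ be the event that the likelihood ratio $R_{ij}$ for exchanging $Y_i$ and $Y_j$ is at least one.

To bound $P(E_{12})$ from below, give each coordinate of rows 1 and 2 the tilted law

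$$\tau_n^{-1}z_n(x,y)\,z_n(\tilde x,\tilde y)\,z_n(x,\tilde y)\,z_n(\tilde x,y).$$

Under this law, the log likelihood ratio $\psi$ of one coordinate is finite and symmetric, and $\widetilde{\mathbb E}e^{\pm\psi/2}\le1/\tau_n$. Its variance is therefore bounded. Symmetry and Chebyshev's inequality give $\widetilde P(0\le\log R_{12}\le K^{2/3})\ge1/2-o(1)$. Hence

$$P(E_{12})=\tau_n^{K-1}\,\widetilde{\mathbb E}\big[R_{12}^{-1/2};R_{12}\ge1\big]=n^{-\kappa I+o(1)}.$$

Conditioning on row 1 gives

$$P(E_{12}\cap E_{13})\le\mathbb E\sqrt{R_{12}R_{13}}\le(\operatorname{tr}z_n^6)^{K-1}\le n^{-3\kappa I/2+o(1)}.$$

Events on disjoint pairs are independent. So the number of events $E_{ij}$ that occur has mean $n^{\xi+o(1)}$ and variance at most $n^{3\xi/2+o(1)}$. With high probability, then, the truth is not the unique maximizer of the posterior. A maximizer that is not unique has posterior probability at most $1/2$. The optimal success probability is thus at most $1/2+o(1)\le2/3$.

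With $m$ rows, reveal a division of both lists into $\lfloor m/N\rfloor=n^{\gamma+o(1)}$ corresponding blocks of size $N$, and reveal the matching of the remaining rows. The blocks are independent problems, so the success probability is at most $(2/3)^{\lfloor m/N\rfloor}$. ∎

The vectors of vertices outside a community carry additional information about that community. The next proof shows that they raise the success probability by a factor of at most $\exp(O(\log^2n))$.

**Theorem 2.** *Consider the logarithmic regime with $K/\log n\to\kappa\in[0,\infty)$.*

*(a) If $\kappa>0$ and $\kappa I(b/\kappa,s)>2$, a degree vector attacker matches the graphs perfectly with high probability by solving one linear assignment problem per community.*

*(b) If $\kappa>0$ and $\kappa I(b/\kappa,s)<2$, or if $\kappa=0$, every degree vector attacker fails with probability tending to one.*

*Proof.* (a) For $i$ in a fixed community and $k\ne\mathcal C(i)$, the pairs $(d_i(k),d_{i'}(k))$ are independent. Their common law $Q_n$ is symmetric and converges to $P_{b/\kappa}$ by the Poisson limit theorem. Maximum likelihood is the assignment problem with weights $\sum_k\log Q_n(d_i(k),d_{j'}(k))$. Apply Lemma 3(a) and a union bound over the $O(\log n)$ communities.

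(b) Let $\kappa>0$ and $\tilde q=q/(1-qs(2-s))$. Define a Poisson model as follows. Every pair joining $C_1$ to its complement receives independent Poisson numbers of edges of three types: in both graphs, in $G_1$ only, and in $G_2$ only. The means are $\tilde qs^2$, $\tilde qs(1-s)$ and $\tilde qs(1-s)$. All other pairs are generated as before.

Let $\mathcal S$ be the event that each pair receives at most one edge in total. Conditioning on $\mathcal S$ gives exactly the original model. Since $(1+y)e^{-y}\ge e^{-y^2/2}$ for $y\ge0$,

$$P(\mathcal S)\ge\exp(-n^2\tilde q^2)=\exp(-O(\log^2n)).$$

In the Poisson model, the vectors of $C_1$ form an instance of Lemma 3 with $Q_n=P_{m\tilde q}$. Let $T$ list the $3(K-1)$ total numbers of edges leaving $C_1$, by type and by destination community. Given $T$, the inner and outer endpoints of these edges are independent. Consequently, given $T$, the observed vectors outside $C_1$ are independent of the vectors of $C_1$ together with $\pi_0|_{C_1}$.

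On $\mathcal S$, every entry of $T$ is at most $n^2$. Take a degree vector attacker with success probability $\beta$ in the original model. We build from it an estimator for Lemma 3: guess $T$ uniformly in $\{0,\dots,n^2\}^{3(K-1)}$, simulate the outside vectors from the guess, and run the attacker. This estimator succeeds with probability at least $\beta P(\mathcal S)(n^2+1)^{-3K}$. Lemma 3(b) gives

$$\beta\le\exp\big(O(\log^2n)-n^c\big)\to0.$$

Finally, let $\kappa=0$. With high probability all degrees are at most some integer $D=O(\log n)$. Then at most $\binom{D+K}{K}=n^{o(1)}$ distinct vectors occur in a community. So $n^{1-o(1)}$ vertices of one community of $G_2$ have the same vector. Permuting them changes neither the observations nor the posterior, and the largest posterior probability tends to zero. ∎

*Remark 1.* We have $P_\theta(x,y)\ge e^{-\theta s^2}P(U=x)P(V=y)$, with strict inequality at $(1,1)$. Substituting into (5) gives $I(\theta,s)<2\theta s^2$. By continuity of $I$, for every finite $\kappa$ there are parameters with $bs^2>1$ at which degree vectors fail. Theorem 3 below matches the graphs at these parameters whenever $K\to\infty$.

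### 4.3 Seeds from Iterated Tests

We now allow $s$ to depend on $n$. For a fixed $\epsilon\in(0,1)$, assume

$$q\le p\le n^{-\epsilon},\qquad nqs^2\ge\epsilon\log n,\qquad\lambda\le\epsilon^{-1}\log n,\tag{6}$$

$$Ks^2/\log(2/s)\to\infty.\tag{7}$$

The logarithmic regime with $K\to\infty$ satisfies both conditions for a small enough $\epsilon$.

**The Tests.** Put $\ell=\lfloor K/6\rfloor$. Form disjoint groups $V_0,V_1,V_2$, indexed modulo 3, where $V_g$ consists of $2\ell$ communities named $C^{\pm}_{g,k}$, $k\in[\ell]$. Let $\sigma(v)\in\{\pm1\}$ be the sign of the community of $v$.

For $v\in V_g$, let $N_1(v)$ and $N_2(v)$ be its sets of neighbors in $V_{g+1}$, in $G_1$ and $G_2$ respectively. The pairs $(N_1(v),N_2(v))$ are independent over $v$, since they concern disjoint sets of vertex pairs. Put

$$d=2\ell mqs,\qquad\mu=sd=\Theta(\log n),\qquad\nu=\min(1,2mqs).$$

For $u,v\in V_g$, let

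$$x_k(u)=|N_1(u)\cap C^+_{g+1,k}|-|N_1(u)\cap C^-_{g+1,k}|,$$

and define $y_k(v)$ in the same way from $N_2(v)$. These are differences of entries of the degree vectors. With $\operatorname{sgn}0=0$, define

$$T_1(u,v')=\mathbf 1\Big\{\sum_{k=1}^{\ell}\operatorname{sgn}x_k(u)\operatorname{sgn}y_k(v)\ge\ell s\nu/10\Big\},\tag{8}$$

$$T_{t+1}(u,v')=\mathbf 1\Big\{\sum_{w_1\in N_1(u)}\ \sum_{w_2\in N_2(v)}\sigma(w_1)\sigma(w_2)\,T_t(w_1,w_2')\ge\mu/2\Big\}.\tag{9}$$

Correct pairs always enter (9) with a positive sign, whereas accidental acceptances tend to cancel.

The $G_1$-*tree* of $u$ is the tree of walks from $u$ that follow $N_1$. The $G_2$-*tree* is defined from $N_2$. A tree is *simple* if no vertex occurs in it twice. Set $L=1$ if $s\le(\log n)^{-1/5}$, and $L=\lceil5\log\log n\rceil$ otherwise. For $i,j\in V_0$, declare $(i,j')$ a *seed* by the following rule.

- If $s\le n^{-1/100}$, require $T_1(i,j')=1$.
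- Otherwise, require that the $G_1$-tree of $i$ and the $G_2$-tree of $j$ are simple to depth $L+1$. Require also that the bipartite graph $\{(u,v)\in N_1(i)\times N_2(j):T_L(u,v')=1\}$ has a matching of size at least $\mu/2$.

The seeds can be found in polynomial time by tabulating $T_1,\dots,T_L$ and solving at most $n^2$ bipartite matching problems.

**Asymptotic Analysis.** In an *ideal tree*, each node carries a vertex name $v$, draws a fresh independent copy of $(N_1(v),N_2(v))$, and has one child for each name in their union. An ideal tree contains a $G_1$-tree and a $G_2$-tree.

Let $\beta_t$ be the probability that $T_t$ accepts when its two trees come from one ideal tree. Let $\delta_t$ be this probability when they come from independent ideal trees. Neither depends on the names of the roots.

**Lemma 4.** *Under (6) and (7), $\beta_1\to1$ and $\delta_1\le(s/2)^{\omega(1)}$.*

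*Proof.* The terms in (8) are independent and identically distributed. Consider one term $\operatorname{sgn}x\operatorname{sgn}y$ for a correct pair. The variable $x$ is a sum of $m$ independent symmetric $\{0,\pm1\}$ variables. Its variance is $\upsilon=2mqs(1-qs)$, and $\mathbb Ex^4\le\upsilon+3\upsilon^2$. Hölder's inequality gives $(\mathbb E|x|)^2\ge\upsilon^3/\mathbb Ex^4$.

The two indicators of an edge have correlation $\rho=s(1-q)/(1-qs)\ge s(1-q)$. Expand $f=\operatorname{sgn}x$ in the orthonormal product basis of the $2m$ edge indicators. Since $x$ is a centered linear function of these indicators,

$$\mathbb E[\operatorname{sgn}x\operatorname{sgn}y]=\sum_A\rho^{|A|}\hat f(A)^2\ge\rho\,\frac{(\mathbb E|x|)^2}{\upsilon}\ge\frac{\rho\upsilon}{1+3\upsilon}\ge\frac{s\nu}5.$$

The variance of the term is at most

$$P(xy\ne0)\le\min\big(1,\,2mqs^2+(2mqs)^2\big)\le s\nu+\nu^2.$$

As $\ell s\nu=\min(\ell s,\mu)\to\infty$, Chebyshev's inequality gives

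$$1-\beta_1\le100\Big(\frac1{\ell s\nu}+\frac1{\ell s^2}\Big)\to0.$$

For independent trees, the terms are symmetric and bounded by one, with variance at most $\nu^2$. Bennett's inequality bounds the upper tail at $t$ of such a sum, with total variance at most $V$, by $\exp(-\frac t2\log(1+t/V))$. Thus

$$\log\frac1{\delta_1}\ge\frac{\ell s\nu}{20}\log\Big(1+\frac s{10\nu}\Big).$$

Pass to subsequences. If $s/\nu$ is bounded, the right side is $\Omega(\ell s^2)$. If $s/\nu\to\infty$, then $\ell s\nu=\mu$ and the right side is $\omega(\log n)$. Condition (6) implies $\log(2/s)=O(\log n)$. In both cases, using (7) in the first, the right side is $\omega(\log(2/s))$. ∎

**Lemma 5.** *Under (6) and (7), $\beta_L\to1$ and $d^2\delta_L\to0$.*

*Proof.* If $L=1$, then $d=\mu/s=O(s^{-6})$ and Lemma 4 suffices. So assume $s>(\log n)^{-1/5}$. Then $ds^4=\mu s^3\to\infty$ and $d^2=O(\log^{12/5}n)$.

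Let $Z$ be the sum in (9), and let $\bar Z$ be the same sum without signs. Divide the possible children into pairs of *twins* of opposite sign. Attach a subtree to every possible child, whether or not the child is present. For twin pairs $e$ and $f$, let $\phi_{ef}$ be the contribution to $Z$ from $w_1\in e$ and $w_2\in f$. It has at most four terms, so

$$Z=\sum_{e,f}\phi_{ef},\qquad\sum_{e,f}\phi_{ef}^2\le4\bar Z.$$

*Independent trees.* In either tree, exchanging the presence indicators and subtrees of two twins preserves the law. It negates the corresponding row or column of $(\phi_{ef})$. Hence $Z$ has the law of $\sum\xi_e\xi'_f\phi_{ef}$, with independent uniform signs $\xi_e,\xi'_f$.

Apply $\mathbb E(\sum c_e\xi_e)^4\le3(\sum c_e^2)^2$ to each family of signs, with Minkowski's inequality in between. This gives

$$\mathbb EZ^4\le9\,\mathbb E\Big(\sum\phi_{ef}^2\Big)^2\le144\,\mathbb E\bar Z^2\le144\,(d^4\delta_t^2+2d^3\delta_t+d^2\delta_t).$$

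The three terms correspond to two summands of $\bar Z$ sharing no index, one index or both indices. Markov's inequality yields

$$\delta_{t+1}\le2304\,\delta_t\,\frac{\delta_t+3/d}{s^4}.$$

Since $\delta_1=o(s^4)$ and $ds^4\to\infty$, induction gives $\delta_{t+1}\le\delta_t/2$. Therefore $\delta_L\le2(\log n)^{-3}$ and $d^2\delta_L\to0$.

*One ideal tree.* Distinct children are independent, and the signs of all possible children sum to zero. Hence

$$\mathbb EZ=\mu(\beta_t-q\delta_t),\qquad\mathbb E\bar Z\le\mu+d^2\delta_t.$$

Exchanging all data of the twins in $e$ preserves the law. It negates $\phi_{ef}$ and $\phi_{fe}$ for $f\ne e$, and fixes all other entries. So an off-diagonal entry $\phi_{ef}$ is uncorrelated with every entry except itself and $\phi_{fe}$. The diagonal entries are independent. It follows that

$$\operatorname{Var}Z\le2\,\mathbb E\sum\phi_{ef}^2\le8(\mu+d^2\delta_t).$$

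If $\beta_t\ge0.9$, then $\mathbb EZ\ge0.8\mu$. Chebyshev's inequality gives $1-\beta_{t+1}=O(1/\mu+\delta_1/s^2)=o(1)$, uniformly in $t$. Induction completes the proof. ∎

The optimal error probability can be polynomially small. We therefore need to pass from ideal trees to graphs with a still smaller failure probability.

**Lemma 6.** *Under (6) and (7), with probability $1-n^{-\omega(1)}$ all seeds are correct and there are at least $n/7$ of them.*

*Proof.* Note that $|V_0|=(1/3-o(1))n$. Suppose first that $s\le n^{-1/100}$. Each wrong pair is a seed with probability $\delta_1=n^{-\omega(1)}$. The correct pairs are seeds independently with probability $\beta_1\to1$. A union bound and a Chernoff bound finish this case.

Now let $s>n^{-1/100}$. Consider the digraph with arcs from $v$ to $N_1(v)\cup N_2(v)$. Each possible arc is present independently with probability at most $2qs\le n^{-0.9}$. Except with probability $n^{-\omega(1)}$, all out-degrees are at most $D=d\log n$. Also, $D^{L+1}\le n^{1/50+o(1)}$.

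We use breadth-first explorations to depth $L+1$ from at most $\lceil\log^2n\rceil$ roots. All roots are marked as seen at the start, and no vertex is expanded twice. An exploration is abandoned if it meets an out-degree above $D$, and those out-neighbors are not marked. Thus at most $n^{1/10}$ vertices are ever seen. A *collision* is an explored arc into an already seen vertex, and its head is a *collision vertex*. The number of collisions is dominated by $\operatorname{Bin}(\lceil n^{1/5}\rceil,n^{-0.9})$.

*Correct pairs.* Fix $k=\lceil\log^2n\rceil$ roots in $V_0$ and explore them in turn, also abandoning the current root at its first collision. Given the past, the current exploration can be coupled with an ideal tree, and it is abandoned with probability $o(1)$.

In the ideal tree, the number of children $w\in N_1\cap N_2$ of the root with $T_L(w,w')=1$ is binomial with mean $\mu\beta_L$. It is at least $\mu/2$ with probability $1-o(1)$. So each root yields a correct seed with conditional probability at least $3/4$. All $k$ roots fail with probability at most $4^{-k}$.

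Let $B$ count the $i\in V_0$ for which $(i,i')$ is not a seed. Markov's inequality applied to $\binom Bk$ gives

$$P(B\ge|V_0|/2)\le4^{-k}\binom{|V_0|}k\Big/\binom{\lceil|V_0|/2\rceil}k\le(3/4)^k=n^{-\omega(1)}.$$

*Wrong pairs.* Fix distinct $i,j\in V_0$ and explore from both at once. Except with probability $n^{-\omega(1)}$, the exploration is completed with at most $\mu/8$ collisions. Suppose this holds and $(i,j')$ is a seed.

A *branch* is the subtree rooted at a child of the root. From the matching that certifies the seed, discard each pair $(u,v)$ for which the branch of $u$ or of $v$ contains a collision vertex. Both trees are simple, so each collision vertex removes at most two pairs. At least $\mu/4$ pairs survive.

The surviving branches avoid $i$ and $j$, because a root that occurs in a branch is a collision vertex. They are also pairwise disjoint. Within one tree this follows from simplicity. Suppose a vertex lies in a surviving branch of each tree. Only one explored arc enters it, so it has the same parent in both trees. This parent is neither $i$ nor $j$, since that root would then lie in a surviving branch of the other tree. Hence the parent also lies in both branches. Repeating this step gives a contradiction.

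Put $t=\lceil\mu/4\rceil$, and fix $t$ pairs $(u,v)$ with all entries distinct. The required arcs from $i$ and $j$ are present with probability $(qs)^{2t}$. Any particular outcome of $2t$ disjoint simple branches avoiding $i,j$ prescribes neighborhoods of distinct vertices other than $i,j$. It is therefore independent of those arcs, and has the same probability as for independent ideal trees. The outcomes in which all $t$ tests accept have total probability at most $\delta_L^t$.

Summing over the choices of pairs gives at most $(d^2\delta_L)^t$, which is $n^{-\omega(1)}$ by Lemma 5. A union bound over $i,j$ finishes the proof. ∎

### 4.4 Percolation to the Optimal Error Probability

The *score* of an unmatched pair $(i,j')$ is the number of matched pairs $(u,v')$ with $iu\in E(G_1)$ and $j'v'\in E(G_2)$. Let $r=\lceil6/\epsilon^2\rceil$. We first percolate with threshold $r$. The vertices left over are then so few that a single mark is reliable.

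> **Algorithm 2: Iterated Tests with Percolation**
>
> 1. Compute the seeds of Section 4.3 and match them. If two seeds share a vertex, return an arbitrary matching.
> 2. While an unmatched pair with equal labels has score at least $r$, match one such pair.
> 3. While an unmatched pair with equal labels has score at least $1$, match one such pair.
> 4. Apply random completion.

The seeds depend on the graphs, so we control the leftover vertices by a set defined from $H$ alone. Call a vertex set *stuck* in a graph if each of its vertices has fewer than $r$ neighbors outside the set. A union of stuck sets is stuck. Let $\Gamma(\cdot)$ denote the union of all stuck sets of size at most $n/2$, and put

$$U^*=\Gamma(H),\qquad Q_W=[n]\setminus\big(W\cup\Gamma(H-W)\big),\qquad c=\epsilon/20.$$

For fixed $W$, the set $Q_W$ is independent of all edges at $W$ in both graphs.

We use the following bound. If $X$ is a sum of independent Bernoulli variables with mean $y\in[1,\lambda]$, then

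$$P(X<r)\le y^r\,\mathbb Ey^{-X}\le e\lambda^re^{-y}.\tag{10}$$

In particular, a vertex has fewer than $r$ $H$-neighbors in a fixed set of at least $n/7$ other vertices with probability at most $n^{-2c}$.

**Lemma 7.** *Under (6), the following hold with probability $1-n^{-\omega(1)}$.*

*(i) The set $U^*$ is stuck in $H$, has size less than $n^{1-c}$, and contains every stuck set of size at most $6n/7$.*

*(ii) $Q_W=[n]\setminus U^*$ for every $W\subseteq U^*$.*

*(iii) $\sum_{v\in U^*\setminus\{i\}}s^2p_{iv}\le n^{-c/2}$ for every vertex $i$.*

*Proof.* A fixed set of size $u\le6n/7$ is stuck with probability at most $n^{-2cu}$, because its vertices have independent edges to the complement. For $u\ge n^{1-c}$ we have $\binom nun^{-2cu}\le(en^{-c})^u$. So the event $\mathcal E$ that no stuck set has size in $[n^{1-c},6n/7]$ has probability $1-n^{-\omega(1)}$. On $\mathcal E$, the union of two stuck sets of size less than $n^{1-c}$ again has size less than $n^{1-c}$. This proves (i).

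For (ii), assume $\mathcal E$ and let $W\subseteq U^*$. The set $U^*\setminus W$ is stuck in $H-W$. Conversely, let $U$ be stuck in $H-W$ with $|U|\le n/2$. Then $U\cup U^*$ is stuck in $H$ and has size at most $6n/7$, so $U\subseteq U^*$. Thus $\Gamma(H-W)=U^*\setminus W$.

For (iii), fix $W$. On $\mathcal E\cap\{W\subseteq U^*\}$, we have $|Q_W|\ge n/7$, and each vertex of $W$ has fewer than $r$ neighbors in $Q_W$. Conditioning on $H-W$ gives

$$P(\mathcal E,\ W\subseteq U^*)\le n^{-2c|W|}.$$

Let $w=\lceil mn^{-c}+\log n\rceil$. The probability that $\mathcal E$ holds and some community contains $w$ vertices of $U^*$ is at most $K\binom mwn^{-2cw}\le K(en^{-c})^w=n^{-\omega(1)}$. If $\mathcal E$ holds and no community does, the sum in (iii) is at most

$$s^2qn^{1-c}+s^2pw\le4\lambda n^{-c}+2n^{-\epsilon}\log n\le n^{-c/2}.\qquad∎$$

**Theorem 3.** *Under (6) and (7), Algorithm 2 runs in polynomial time and is asymptotically optimal. Its error probability is $\Theta(\min(1,\Lambda))$. It therefore matches the graphs perfectly with high probability whenever any attacker can, namely when*

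$$\lambda-\tfrac12\log\big(n(m-1)\big)\to\infty.$$

*In particular, the theorem applies in the logarithmic regime for every fixed $s>0$ and every $K\to\infty$ with $K\le n/2$.*

*Proof.* By Lemma 1, it suffices to show that Steps 1–3 produce a saturated matching except with probability $o(\Lambda)$. Since $\Lambda\ge n^{1-2/\epsilon}$, we may assume the conclusions of Lemmas 6 and 7.

For distinct $i,j$ with the same label, let $F_{ij}$ count the vertices $v\notin\{i,j\}$ with $iv\in E(G_1)$ and $jv\in E(G_2)$. While all matches are correct, the score of $(i,j')$ is at most $F_{ij}$. The score of $(i,i')$ is the number of matched $H$-neighbors of $i$.

*Step 2.* The variable $F_{ij}$ is a sum of independent indicators with mean at most $\lambda p\le n^{-\epsilon/2}$. Hence

$$P(F_{ij}\ge r)\le n^{-\epsilon r/2}\le e^{-3\lambda}.$$

By a union bound, Step 2 makes no error except with probability $o(\Lambda)$. Its unmatched set is then stuck and has size at most $6n/7$, so it lies in $U^*$.

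*Step 3.* Call an ordered pair of distinct vertices $i,j$ with the same label *bad* if both lie in $U^*$, and either $F_{ij}\ge1$ or $i$ has an $H$-neighbor in $U^*$.

Suppose there is no bad pair. Then Step 3 makes no error, and at its end no unmatched vertex has a matched $H$-neighbor. An unmatched vertex that shares its community with another unmatched vertex has no $H$-neighbor in $U^*$ either. It is therefore isolated, and the matching is saturated.

It remains to bound the probability that a fixed pair is bad and the conclusions of Lemma 7 hold. Put $W=\{i,j\}$ and condition on $H-W$, which determines $Q=Q_W$. By (ii) and (iii), we need only consider outcomes with

$$\sum_{v\notin Q,\ v\ne u}s^2p_{uv}\le n^{-c/2}\qquad\text{for }u=i,j.$$

A bad pair has a witness $v$ of one of two kinds. Either $iv\in E(G_1)$ and $jv\in E(G_2)$, or $v\notin Q$ and $iv\in E(H)$. The probabilities of all these witness events sum to at most $\lambda p+n^{-c/2}\le2n^{-c/2}$.

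In addition, each of $i$ and $j$ must have fewer than $r$ $H$-neighbors in $Q\setminus\{v\}$. These two counts are independent of each other and of the witness event. Each has mean $\lambda-o(1)$. By (10), the required probability is $O(n^{-c/2}\lambda^{2r}e^{-2\lambda})$. Summing over the $n(m-1)$ pairs gives $o(\Lambda)$. ∎

## 5 Conclusions

In the logarithmic regime, the power of community degree vectors changes at $K\asymp\log n$. Above this scale they reach the information theoretic threshold in almost linear time. At this scale their threshold is strictly higher, and below it they never give a perfect matching. An attacker who iterates the comparison along the edges still attains the optimal error probability in polynomial time, as long as $K\to\infty$. In this model, releasing a growing number of correct labels leaves no computational protection against exact deanonymization.

Our results assume equally sized communities and correct labels for all users, and it would be useful to relax both assumptions. We have not treated the boundary case $\kappa I(b/\kappa,s)=2$. We also do not know whether the factor $\log(2/s)$ in (7) can be removed.
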